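# Cluster Randomized Trials in Infectious Diseases Without Partial Interference: Nearly Optimal Estimation on Every Contact Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based analyses of cluster randomized trials (CRTs) usually assume partial interference, meaning that no infection depends on another cluster's assignment. This paper removes the assumption for the final outcome of a stochastic epidemic. The contact network is arbitrary and unknown, the epidemic may be subcritical, critical or supercritical, and treatment may help or harm. Suppose the trial has $J$ clusters of comparable size and $N$ participants, the epidemic affects at most $K$ clusters in expectation, and each cluster makes at most $R$ outside contacts in expectation. Under complete randomization, the usual ratio estimator recovers the intent-to-treat effect at the realized assignment with root mean squared error at most $Ce^{3R}\sqrt{1+K}\,\log^2N/J$. No estimator improves on $\sqrt K/J$ even when clusters are isolated, and none avoids an exponential dependence on $R$. The result extends to heterogeneous effects and to bounds on network effects among compliance types. The proof rests on new inequalities for directed percolation, which show that few pairs of clusters can influence each other in both directions.

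*Keywords:* Causal Inference, Contagion, Interference, Percolation, Randomization Inference

## 1 Introduction

### 1.1 Motivation: Transmission Between Clusters and the Hong Kong Influenza Study

Trials of interventions against infection often randomize whole households. Cowling et al. (2009), for example, gave face masks and hand sanitizer to randomly chosen Hong Kong households with an influenza patient. Park and Kang (2023) reanalyzed that trial without a parametric model. They estimated overall and heterogeneous intent-to-treat (ITT) effects with ratio estimators, and they bounded network effects among compliance types with classifiers and a linear program.

All of these results assume partial interference. As Park and Kang point out, the assumption can fail when participants mix outside their households. It can fail badly, because infection travels along chains. Protecting one household may prevent an entire outbreak. Near the epidemic threshold, one person's infection may depend on a long sequence of distant households. Investigators rarely observe these chains or the network that carries them.

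The question of this paper is whether the standard design and estimators still work when an epidemic runs through the whole trial. For final outcomes they do, and they lose at most a logarithmic factor in rate.

### 1.2 Contributions and Prior Work

Our main result, Theorem 3.1, is a finite-sample error bound that holds on every contact network. Theorem 3.2 applies it to ITT effects and Theorem 4.1 to the bounds of Park and Kang. Theorem 3.3 shows that the rate is optimal up to the logarithm and that the exponential factor is necessary. Theorem 3.4 describes what changes if follow-up ends before the epidemic does.

Existing guarantees for direct effects restrict how far influence travels or what form it takes. Sävje, Aronow and Hudgens (2021) require that most pairs of units share no source of interference, and they obtain the usual rate when the average number of such dependencies is bounded. One household that can start a large outbreak violates both conditions. Leung (2022, 2023) assumes that interference decays with distance, and Li and Wager (2022) assume a smooth response to the treated fraction of neighbors. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory under neighborhood and related models of interference. Rosenbaum (2007) and Choi (2017, 2021) allow unlimited spread, but they study comparisons with a trial in which nobody is treated. Eck, Morozova and Crawford (2022) study the sign of direct effects under contagion. We know of no earlier guarantee near the usual rate that covers epidemics on all networks.

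The proof borrows several ideas. Final outcomes were represented by directed percolation in Kuulasmaa (1982) and Kenah and Robins (2007). Lemma B.1 is a Poisson form of an inequality of O'Donnell and Servedio (2007). Lemma B.2(a) is a directed counterpart of the two-arm bound of Aizenman, Kesten and Newman (1987) and the two-ghost inequality of Hutchcroft (2020). Their arguments split an undirected graph into disjoint components, and we use the dominator tree (Lengauer and Tarjan, 1979) instead. To our knowledge, Lemmas B.2–B.5 are new.

## 2 Setup

### 2.1 Review: Notation and Potential Outcomes

There are $J\ge4$ clusters. Cluster $j$ has $n_j$ participants, and $N=\sum_jn_j$. Let $Z_j\in\{0,1\}$ be its assignment. Let $Y_{ji}(\mathbf z)$ equal 1 if participant $ji$ would be infected under the assignment vector $\mathbf z$, and 0 otherwise. We observe $\mathbf Z$, the outcomes $Y_{ji}=Y_{ji}(\mathbf Z)$, and fixed covariates $\mathbf X_{ji}$. Park and Kang code the outcome as $1-Y_{ji}$.

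The population may also contain any finite number of unobserved *outsiders*. For a person $u$, let $z_u$ be the assignment of $u$'s cluster, with $z_u=0$ for outsiders. For a random variable $W$, write $\|W\|=(EW^2)^{1/2}$.

### 2.2 Assumptions on Transmission and Design

A *contact list* for person $u$ is a set of triples $(u',a,b)$. Such a triple says that $u$, if infected, would infect $u'$ when $z_u=a$ and $z_{u'}=b$.

**(A1) (Final Outcome of an Epidemic).** The potential outcomes are generated as follows.

1. Whether a person $u$ is an initial case is a fixed function of $z_u$.
2. Each person has a fixed contact list. An outsider's list may name anyone. A participant's fixed list names only members of the same cluster.
3. There is a Poisson process $\omega$ of *contact events*, independent of $\mathbf Z$. An event consists of a participant, called its sender, and a further contact list for that participant, which may name anyone. For each cluster, the expected number of events with a sender in it is at most $R$.
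4. Under $\mathbf z$, a person is infected exactly when a chain of contacts that operate under $\mathbf z$ leads to that person from an initial case.

**(A2) (Complete Randomization).** A uniformly random set of $m_1$ clusters is treated and the other $m_0=J-m_1$ are controls, where $\min(m_0,m_1)\ge\rho J$ for some $\rho>0$.

In the Hong Kong study, the index patients are initial cases, transmission at home is described by the fixed lists, and the rest of the city consists of outsiders. A trip to school on which a child would infect several classmates is one contact event. Lists may depend on the assignments in any way, so (A1) allows noncompliance, effects on susceptibility and infectiousness, and risk compensation.

The number $R$ does not limit the spread of infection. It may exceed one, a single event may reach the whole population, and outsiders' contacts are unrestricted. Section A shows that standard stochastic epidemic models satisfy (A1). The assumption does exclude contacts that change with calendar time or in response to the outbreak, and it takes follow-up to last until the outbreak ends.

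Call cluster $j$ *affected* under $\mathbf z$ if it has a case under $(0,\mathbf z_{-j})$ or under $(1,\mathbf z_{-j})$. Let
$$K=\max_{\mathbf z}E\{\text{number of clusters affected under }\mathbf z\}\le J .$$
If treatment never adds a contact or an initial case, $K$ is the expected number of clusters with a case when nobody is treated.

### 2.3 Causal Estimands and Problem Statement

Let $Y_{ji}^{\langle a\rangle}=Y_{ji}(a,\mathbf Z_{-j})$ be the outcome if cluster $j$ receives $a$ and all other clusters keep their realized assignments. The overall and heterogeneous ITT effects are
$$\tau_{\rm ITT}=\frac1N\sum_{ji}\big(Y_{ji}^{\langle0\rangle}-Y_{ji}^{\langle1\rangle}\big),\qquad 
\boldsymbol\beta^*=\arg\min_{\boldsymbol\beta}\sum_{ji}\big(Y_{ji}^{\langle0\rangle}-Y_{ji}^{\langle1\rangle}-\mathbf X_{ji}^\top\boldsymbol\beta\big)^2 .$$
Under partial interference these are the estimands of Park and Kang. In general, $\tau_{\rm ITT}$ is the assignment-conditional effect of Halloran and Struchiner (1995) and Sävje et al. (2021). It is the average protection that a participant gains from the treatment of his or her own cluster, in the trial that took place. The counterfactual includes infection that would leave the cluster and later return.

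Conditioning on the realized assignment is necessary. Suppose the only initial case can infect an outsider only when that case's cluster is a control. If the cluster is treated, the data reveal nothing about whom the outsider would have infected. The average of $\tau_{\rm ITT}$ over assignments therefore cannot be estimated consistently; Choi (2021) gives a similar example. Our problem is to determine how well $\tau_{\rm ITT}$ itself can be estimated.

## 3 Analyzing Intent-to-Treat Effects

### 3.1 Main Results

The first theorem says that each arm represents the whole trial, even though every outcome may depend on every assignment. Expectations are over $\mathbf Z$ and $\omega$.

**Theorem 3.1.** *Suppose (A1) and (A2) hold. Let $c_{ji}$ be fixed numbers with $\sum_i|c_{ji}|\le1$ for each $j$. Then, for $a\in\{0,1\}$,*
$$\Big\|\frac J{m_a}\sum_{ji}1(Z_j=a)\,c_{ji}Y_{ji}-\sum_{ji}c_{ji}Y_{ji}^{\langle a\rangle}\Big\|\le Ce^{3R}\sqrt{1+K}\,\log^2N, \tag{1}$$
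*where $C$ depends only on $\rho$.*

Let $\widehat\tau_{\rm ITT}$ be the infected fraction of control participants minus the infected fraction of treated participants. Let $\widehat{\boldsymbol\beta}$ be the corresponding difference between the two arms' least squares coefficients of $Y_{ji}$ on $\mathbf X_{ji}$. When $\mathbf X_{ji}$ includes an intercept, these are the ratio estimators of Park and Kang. Let $\kappa\ge J\max_jn_j/N$.

**Theorem 3.2.** *Suppose (A1) and (A2) hold. Then, with $C$ depending only on $\rho$ and $\kappa$,*
$$\|\widehat\tau_{\rm ITT}-\tau_{\rm ITT}\|\le Ce^{3R}\,\frac{\sqrt{1+K}\,\log^2N}{J}. \tag{2}$$
*Suppose also that $R,\rho,\kappa$ stay fixed as $J\to\infty$, the covariates are bounded and of fixed dimension, and the least eigenvalue of $N^{-1}\sum_{ji}\mathbf X_{ji}\mathbf X_{ji}^\top$ is bounded away from zero. Then $\widehat{\boldsymbol\beta}-\boldsymbol\beta^*=O_P(\log^2N/\sqrt J)$.*

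For fixed $R$, the error in (2) is at most of order $\log^2N/\sqrt J$, and it is smaller when the disease is rare. The estimators use no knowledge of $R$, $K$ or the network.

The reason for the result is as follows. With independent assignments, the errors contributed by clusters $j$ and $k$ are correlated only if $j$ can affect $k$ and $k$ can affect $j$. One-way influence can be very common in an epidemic, so the task is to count two-way influence. For a fixed person, the potential contacts that would newly infect that person have total rate at most about $\lambda$, unless their routes are fragile enough to break when a fraction $1/\lambda$ of the other contacts is removed. On the other hand, only about a fraction $1/\lambda$ of contacts begin such a fragile route. Charging each two-way pair to its more fragile direction makes the factors $\lambda$ and $1/\lambda$ cancel. This leaves about $K$ pairs, up to logarithms.

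### 3.2 Lower Bounds

**Theorem 3.3.** *Suppose (A2) holds, and let $K_0\in\{1,\dots,J\}$. Let $\widetilde\tau$ be any estimator.*

*(a) For any cluster sizes, some population satisfying (A1) with $R=0$ and $K\le K_0$ has $\|\widetilde\tau-\tau_{\rm ITT}\|\ge\sqrt{K_0}/(2J)$.*

*(b) For clusters of size three and any $R\ge0$, some population satisfying (A1) with $K\le K_0$ has*
$$\|\widetilde\tau-\tau_{\rm ITT}\|\ge c\min\{K_0,\;e^{R/4}\sqrt{K_0}\}/J,$$
*where $c>0$ depends only on $\rho$.*

For fixed $R$ and $\kappa$, the ratio estimator therefore attains the minimax rate up to the factor $\log^2N$. The two theorems also locate the amount of outside contact that a trial can tolerate. With households of three, the ratio estimator is uniformly consistent if $R\le\frac17\log J$, and no estimator is uniformly consistent if $R\ge2\log J$.

### 3.3 Follow-Up That Ends Before the Epidemic

Suppose each triple in (A1) also carries a nonnegative delay, and that $Y_{ji}(\mathbf z)=1$ when some chain reaches $ji$ by a fixed deadline. Define the estimands and $K$ from these outcomes.

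**Theorem 3.4.** *Suppose (A2) holds in the model with a deadline.*

*(a) If every chain completed by the deadline visits at most $T$ clusters, then the left side of (1) is at most $C\sqrt{TK}$.*

*(b) Without this restriction, every estimator has $\|\widetilde\tau-\tau_{\rm ITT}\|\ge cJ^{-1/4}$ in some population with clusters of size two and $R=\log2$.*

*The constants depend only on $\rho$.*

Part (a) is elementary and covers a short follow-up, such as the single week of the Hong Kong study. Part (b) shows that long chains can do real damage. Theorem 3.1, which has no limit on chain length, thus depends on a property specific to final outcomes.

## 4 Analyzing Network Effects Among Compliance Types

We add two assumptions that Park and Kang also use.

**(A3) (Treatment Receipt).** Receipt is a fixed function $D_{ji}^{(z_j)}$ of the participant's own cluster assignment, and $D_{ji}^{(0)}\le D_{ji}^{(1)}$.

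**(A4) (No Harm From Own Assignment).** $Y_{ji}(1,\mathbf z_{-j})\le Y_{ji}(0,\mathbf z_{-j})$ for all $\mathbf z_{-j}$.

Let $t$ denote never-takers, always-takers or compliers. Let $N_t$ be their number, and let $\tau_t$ be their average of $Y_{ji}^{\langle0\rangle}-Y_{ji}^{\langle1\rangle}$. For each $t$, fix a classifier that gives the label $t$ to exactly $N_t$ participants.

Park and Kang (2023, Section 4.4) bound $N_t\tau_t/N$ by the minimum and maximum of a linear program with a bounded feasible set. Its coefficients are absolute constants, and its right side is linear in a vector $\psi$ of the following quantities, each divided by $N$:

- the three counts $N_t$ and the three misclassification counts;
- the totals of $1-Y^{\langle a\rangle}_{ji}$, for $a=0,1$, over all participants and over each predicted type;
- the total of $1-Y_{ji}^{\langle1\rangle}$ over never-takers and of $1-Y_{ji}^{\langle0\rangle}$ over always-takers.

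Let $[\mathrm{LB}_t,\mathrm{UB}_t]$ be the resulting bounds for $\tau_t$. Each entry of $\psi$ is a linear combination of totals whose summands are observed in one arm. We estimate each total by $J/m_a$ times its value in that arm, possibly using trained classifiers in place of the fixed ones. Let $\widehat d$ be the fraction of participants on whom the trained and fixed classifiers disagree. We project the estimate of $\psi$ onto the set where the program is feasible, and solve the program to obtain $[\widehat{\mathrm{LB}}_t,\widehat{\mathrm{UB}}_t]$.

**Theorem 4.1.** *Suppose (A1)–(A4) hold and $N_t>0$. Then $\tau_t\in[\mathrm{LB}_t,\mathrm{UB}_t]$. If $R,\rho,\kappa$ stay fixed, $N_t/N$ is bounded away from zero, and $\log^2N/\sqrt J+\widehat d\to0$ in probability, then*
$$|\widehat{\mathrm{LB}}_t-\mathrm{LB}_t|+|\widehat{\mathrm{UB}}_t-\mathrm{UB}_t|=O_P\big(\log^2N/\sqrt J+\widehat d\,\big).$$

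Compliance classifiers are trained on receipts and covariates alone. Transmission between clusters therefore has no effect on $\widehat d$, and conditions under which it vanishes carry over unchanged.

## 5 Conclusion

Partial interference is not needed to estimate ITT effects on the final outcome of an epidemic, or to bound network effects among compliance types. It suffices that each cluster's outside contacts are random and bounded in expectation, however far the resulting infections travel.

Three cautions apply in practice. First, the estimand describes the trial and the epidemic that occurred. Second, our results concern rates. They do not show that the usual cluster-robust interval keeps its nominal coverage, because that interval ignores two-way influence. Chebyshev's inequality turns (2) into a valid interval when $R$ is known, but the constants are too large for routine use. Third, we do not know whether the logarithmic factor can be removed.

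# Supplementary Material

Section A relates (A1) to standard models. Section B states the lemmas, Section C proves the theorems, and Section D proves the lemmas. The constant $C$ may change from line to line, and it is absolute in Sections B and D.

## A Additional Results

*Poisson contacts.* Consider an SEIR epidemic with time-constant contact rates on any weighted network, such as the household model of Ball, Mollison and Scalia-Tomba (1997). Give each contact an independent mark that determines, for each pair of assignments $(a,b)$, whether it would transmit. Condition on the initial cases, the infectious periods, the contacts within clusters, and the contacts made by outsiders. The remaining contacts that would transmit for some $(a,b)$ form a Poisson process. The people eventually infected are those reachable from an initial case. Hence (A1) holds conditionally, with $R$ the largest conditional mean number of such contacts from one cluster.

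*Independent individuals.* Suppose instead that participants have independent random contact lists with arbitrary laws, and that the list of $u$ is empty with probability $\eta_u\ge\eta>0$. Draw a list for $u$ from its law given that it is nonempty, and condition on these draws. Then let $u$ send a Poisson number of copies of that list, with mean $\log(1/\eta_u)$. This reproduces the model, so (A1) holds conditionally with $R=\max_jn_j\log(1/\eta)$. Bounds (1) and (2) then hold unconditionally with $J$ in place of $K$. In a Markov SIR model where each participant's total contact rate is at most $r$ times the recovery rate, one may take $\eta=1/(1+r)$.

## B Useful Lemmas

### B.1 Poisson Networks

A *Poisson network* has finitely many nodes, a set of initial nodes, a set of fixed arcs, and a Poisson process $\omega$ with finite intensity $\mu$ on a finite set of event types. Each event has a sender node and supplies arcs from it to a set of recipient nodes. Points of $\omega$ count as distinct even when they have the same type.

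For a collection $\xi$ of events, let $I(\xi)$ be the set of nodes reachable from the initial nodes using the fixed arcs and $\xi$. An event, whether or not it belongs to $\omega$, is *active* if its sender is in $I(\omega)$. Let $V$ be the number of active points of $\omega$.

For active points, write $x\preceq x'$ if $x=x'$ or if $x'$ is inactive in $\omega-x$. This is the dominator order. If two points lie on every path to a given node, then the earlier one on a simple path dominates the later one, since otherwise it could be bypassed. Consequently the sets $\{x':x\preceq x'\}$ are nested or disjoint, and the points needed to reach any given node form a chain. Let $V_x=|\{x':x\preceq x'\}|$, so that $V(\omega-x)=V-V_x$. Let $H$ be the largest size of a chain.

**Lemma B.1.** *For each integer $v\ge1$,*
$$E\,\#\{x\in\omega\text{ active}:V-V_x<v\le V\}\le\{P(V\ge v)\,E(V\wedge v)\}^{1/2}.$$

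**Lemma B.2.** *For all integers $w,v\ge1$:*

*(a) $E\,\#\{x\in\omega\text{ active}:V_x>w\}\le34\,EV/\sqrt w$;*

*(b) $E\{H^2\,1(V\le v)\}\le C\log^2(2v)\,E(V\wedge v)$.*

For an additional event $x$ and a node $y$, write $x\Rightarrow y$ if $y\in I(\omega+x)\setminus I(\omega)$. Given $\omega$, let $\pi_\epsilon(x,y)$ be the probability that this still holds after each inactive point of $\omega$ is deleted independently with probability $\epsilon$.

For active $x$, define the *fragility* $\Lambda(x)$ as the least $\lambda\in\{2,4,8,\dots\}$ such that $\pi_{1/\lambda}(x,y)\ge1/2$ whenever $x\Rightarrow y$. For inactive $x$, put $\Lambda(x)=0$. Since $\pi_\epsilon(x,y)\ge1-\epsilon|\omega|$ when $x\Rightarrow y$, we have $\Lambda\le4(|\omega|+1)$. Let $n\ge2$ be an upper bound on the total mass of $\mu$.

**Lemma B.3.** $E\int\Lambda\,d\mu\le C(1+EV)\log^2n$.

**Lemma B.4.** *Let $\mathcal T$ be a fixed nonempty set of nodes, and let*
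$$\Xi=\max_{y\in\mathcal T}\ \sup_{\lambda\in\{2,4,\dots\}}\lambda^{-1}\mu\{x:x\Rightarrow y,\ \Lambda(x)\le\lambda\}.$$
*Then $E\big(\Xi\int\Lambda\,d\mu\big)\le C(1+EV)\log^2n\,\log(n|\mathcal T|)$.*

### B.2 Two-Way Influence Between Clusters

We represent (A1) on one graph for all assignments. Give each participant $u$ two nodes, $(u,0)$ and $(u,1)$, and each outsider the node $(u,0)$. The node $(u,a)$ is initial if $u$ is an initial case when $z_u=a$. A triple $(u',a,b)$ in a list of $u$ becomes the arc $(u,a)\to(u',b)$. Triples that no assignment can realize are discarded.

Let $\omega_j$ be the events sent from cluster $j$. Let $\omega_j^a$ be these events with only the arcs leaving the sender's node $(u,a)$, and put $\omega^{\mathbf z}=\sum_j\omega_j^{z_j}$. Then
$$u\text{ is infected under }\mathbf z\iff(u,z_u)\in I(\omega^{\mathbf z}).$$
Indeed, a node that disagrees with $\mathbf z$ has arcs only to other disagreeing nodes of its own cluster.

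Fix participant nodes $t_1,\dots,t_J$, which may lie in any clusters. For $j\ne k$, let $\xi_{jk}=\sum_{l\ne j,k}\omega_l^{Z_l}$, and let $M_{k\to j}$ be the event that
$$t_j\in I(\xi_{jk}+\omega_j^a+\omega_k^b)\setminus I(\xi_{jk}+\omega_j^a)\quad\text{for some }a,b\in\{0,1\}.$$
Because $I$ is increasing, $M_{k\to j}$ occurs whenever changing $z_k$ changes whether $t_j$ is reached, for either value of $z_j$.

**Lemma B.5.** *Suppose (A1) holds with $J\ge2$, and let $\mathbf Z$ have any law. Put $\Gamma=\sum_{\mathbf z}\max_{j\ne k}P(\mathbf Z_{-jk}=\mathbf z_{-jk})$. Then*
$$\sum_{j\ne k}P(M_{k\to j}\cap M_{j\to k})\le C\,\Gamma e^{3R}(1+K)\log^4N .$$

For independent fair coins, $\Gamma=4$.

## C Proofs of Theorems in the Main Paper

### C.1 Proof of Theorem 3.1

The model treats the two arms symmetrically, so assume $m_1\le m_0$. Put $g_j(\mathbf z)=\sum_ic_{ji}Y_{ji}(a,\mathbf z_{-j})$. This does not depend on $z_j$, satisfies $|g_j|\le1$, and vanishes unless $j$ is affected. Let $\Delta$ be the mean of $g_j(\mathbf Z)$ over treated clusters minus its mean over controls. The left side of (1) is at most $J\|\Delta\|$.

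*Step 1: random pairing.* Given $\mathbf Z$, match the treated clusters to distinct controls uniformly at random. Let $\Delta'$ be $\Delta$ computed with the matched controls only. These form a simple random sample of the controls, so $E(\Delta-\Delta')^2\le K/(m_0m_1)$.

Given the set of unordered pairs, independent fair coins decide which member of each pair is treated. For a pair $\ell=\{j,k\}$ with $j<k$, let $\varepsilon_\ell=Z_j-Z_k$ and
$$G_\ell=g_j(\mathbf Z)\big|_{z_k=1-a}-g_k(\mathbf Z)\big|_{z_j=1-a}.$$
Then $G_\ell$ does not depend on $\varepsilon_\ell$. Write
$$m_1\Delta'=S+B,\qquad S=\sum_\ell\varepsilon_\ell G_\ell .$$
For $j$ in arm $1-a$ and $k$ in arm $a$, let $d(j,k)\le1$ be the absolute change in $g_j(\mathbf Z)$ when $Z_k$ is flipped. In each pair, the member in arm $a$ enters $\Delta'$ and $G_\ell$ with the same value. Hence $|B|$ is at most the sum of $d(j,k)$ over the matched pairs.

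*Step 2: the term $S$.* Condition on the unordered pairs. Merge each pair into one block whose state is its coin. Regard each unmatched control as a block with a coin that has no effect. The blocks satisfy (A1) with $2R$ in place of $R$.

Their value of $K$ is no larger than before. To see this, suppose a block has a case in one of its states. Follow a chain of infection to the first member of the block on it. That member's cluster is affected in the original model.

Let $\partial_\ell$ denote half the difference between the values at $\varepsilon_\ell=1$ and $\varepsilon_\ell=-1$. Expanding in two coins at a time gives the discrete Skorokhod identity (see Privault, 2008):
$$ES^2=\sum_\ell EG_\ell^2+\sum_{\ell\ne\ell'}E(\partial_{\ell'}G_\ell\,\partial_\ell G_{\ell'}). \tag{3}$$
The first sum is at most $4K$. For the second, write $G_\ell=\sum_t\gamma_{\ell t}f_t$. Here $t=(u,s)$ ranges over the nodes of block $\ell$, the variable $f_t$ indicates that $u$ is infected when the block has state $s$, and $\sum_t|\gamma_{\ell t}|\le2$.

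Choose one node $t_\ell$ in each block independently, taking $t$ with probability at least $|\gamma_{\ell t}|/2$. Since $|\partial_{\ell'}f_{t_\ell}|\le\frac12\,1(M_{\ell'\to\ell})$, the second sum in (3) is at most the average over these choices of $\sum_{\ell\ne\ell'}P(M_{\ell'\to\ell}\cap M_{\ell\to\ell'})$. Lemma B.5 gives
$$ES^2\le Ce^{6R}(1+K)\log^4N .$$

*Step 3: the term $B$.* Given $\mathbf Z$ and $\omega$, a treated cluster and a control are matched with probability $1/m_0$. Two distinct such matches both occur with probability at most $2/m_0^2$. With $Q=m_0^{-1}\sum_{j,k}d(j,k)$, this gives
$$EB^2\le E(Q+2Q^2). \tag{4}$$
Let $s_{ji}$ count the clusters $k\ne j$ for which flipping $Z_k$ changes $Y_{ji}^{\langle a\rangle}$. Then $Q\le m_0^{-1}\sum_{ji}|c_{ji}|s_{ji}$, so $\|Q\|\le2\max_{ji}\|s_{ji}\|$.

Fix $ji$. Apply Lemma B.5 to the original clusters and the design $(a,\mathbf Z_{-j})$, with every target equal to the node $(ji,a)$. Each probability in the definition of $\Gamma$ is at most $3/\binom J{m_1}$, and it vanishes unless $|\sum_lz_l-m_1|\le3$. Thus $\Gamma\le21/\rho^3$. Any two clusters $k,l$ counted by $s_{ji}$ satisfy $M_{k\to l}\cap M_{l\to k}$. Therefore
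$$Es_{ji}^2\le1+2E\{s_{ji}(s_{ji}-1)\}\le Ce^{3R}(1+K)\log^4N .$$
Combining the three steps with $m_1\ge\rho J$ proves (1). ∎

### C.2 Proof of Theorem 3.2

Let $p_a=\frac J{Nm_a}\sum_{ji}1(Z_j=a)Y_{ji}$ and $q_a=\frac J{Nm_a}\sum_j1(Z_j=a)n_j$. The infected fraction in arm $a$ is $\widehat p_a=p_a/q_a$. By Theorem 3.1 with $c_{ji}=1/\max_ln_l$, the norm of $p_a-N^{-1}\sum_{ji}Y_{ji}^{\langle a\rangle}$ obeys the bound in (2).

It remains to bound $\widehat p_a-p_a=\widehat p_a(1-q_a)$, whose absolute value is at most $\kappa$. By Hoeffding's inequality for sampling without replacement, $|1-q_a|\le C\sqrt{\log J/J}$ outside an event of probability $J^{-2}$. We may assume this bound is at most $1/2$, since bounded $J$ is absorbed in the constant. Outside that event, $\widehat p_a^2\le\widehat p_a\le2p_a$. Also $Ep_a\le\kappa K/m_a$. Hence
$$E(\widehat p_a-p_a)^2\le C(1+K\log J)/J^2,$$
which proves (2).

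For $\widehat{\boldsymbol\beta}$, apply Theorem 3.1 with $c_{ji}$ proportional to each coordinate of $\mathbf X_{ji}$. By simple random sampling, each arm's Gram matrix, multiplied by $J/(Nm_a)$, is within $O_P(J^{-1/2})$ of $N^{-1}\sum_{ji}\mathbf X_{ji}\mathbf X_{ji}^\top$. The eigenvalue condition gives the same bound for the inverses, and the claim follows. ∎

### C.3 Proof of Theorem 3.3

In each part we put a prior on populations. The largest mean squared error is at least the expected conditional variance of $\tau_{\rm ITT}$, given any information that includes the data.

(a) Use no contacts. For each of the $K_0$ largest clusters and each $a$, toss an independent fair coin to decide whether all or none of its members are initial cases when $z_j=a$. One coin per cluster is unobserved. The conditional variance is the sum of $n_j^2/(4N^2)$ over these clusters, which is at least $K_0/(4J^2)$.

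(b) If $e^{R/2}<4$, use (a). Otherwise let $w=\min\{K_0,\lfloor e^{R/2}/4\rfloor\}$ and form $\lfloor K_0/w\rfloor$ disjoint groups of $w$ clusters. Nobody is infected in the remaining clusters. Within a group, number the clusters $1,\dots,w$. Call the members of cluster $j$ the relays $r_{j0},r_{j1}$ and the target.

Add outsiders $o_{jb}$ for $0\le j\le w$ and $b\in\{0,1\}$, and make $o_{00}$ the group's only initial case. The outsider $o_{j-1,b}$ infects $r_{jb}$. The relay $r_{jb}$ has one event type, of intensity $R/2$, which infects $o_{jb'}$ with $b'=b+z_j \bmod 2$. Thus $o_{wb}$ can be infected only if $b$ is the parity of the group's assignments. For each $b$, toss a fair coin. On heads, $o_{wb}$ infects the target of every control cluster in the group. On tails, it infects nobody.

The coin for the parity that is not realized has no effect on the data. With probability at least $1-2we^{-R/2}\ge1/2$, all $2w$ event types of the group occur. In that case the coin changes $N\tau_{\rm ITT}$ by the number $U$ of treated clusters in the group, because switching any one of them to control changes the parity. Also $U$ is independent of $\omega$, and $EU^2\ge\rho^2w^2$.

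Condition on everything except these coins, one per group. The expected conditional variance is at least
$$\frac1{9J^2}\cdot\frac{K_0}{2w}\cdot\frac12\cdot\frac{\rho^2w^2}4=\frac{\rho^2K_0w}{144J^2}.$$
Since $w\ge\min(K_0,e^{R/2}/8)$, the claim follows. ∎

### C.4 Proof of Theorem 3.4

(a) Step 1 of Section C.1, identities and bounds (3) and (4), and the bound $\sum_\ell EG_\ell^2\le4K$ remain valid. If a person is infected by the deadline, fix one chain that achieves this. Only the at most $T$ clusters, or blocks, on that chain can undo the infection by changing state.

Under fair coins, the expected number of blocks whose flip changes $f_t$ is therefore at most $2T\,Ef_t$. Since $|\partial_\ell G_{\ell'}|\le1$, the second sum in (3) is at most $2TK$.

In $\sum_{ji}|c_{ji}|Es_{ji}$, flips that undo an infection contribute at most $TK$. Count the flips that create an infection from the assignment they lead to. That assignment has $m_1\pm1$ treated clusters, and there are at most $2\binom J{m_1}/\rho$ such assignments. These flips contribute at most $2TK/\rho$. Hence $EQ\le CTK/J$. Since $Q\le J$, (4) gives $EB^2\le CTK$.

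(b) Take outsiders $o_0,\dots,o_J$, with $o_0$ infected at time zero. Let $o_{j-1}$ infect $o_j$ with delay 3, and the first member of cluster $j$ with delay 1. That member has one event type, of intensity $\log2$, which infects $o_j$ with delay 1 if $z_j=0$. Then $o_J$ is infected at time $3J-W$, where $W\sim\text{Binomial}(m_0,1/2)$ counts the control clusters with an event.

Let the deadline be $3J$, and let $w=\lceil m_0/2\rceil$. In one population, $o_J$ infects all second members with delay $w$. In another, it infects nobody. On the event $W=w-1$, which has probability at least $c/\sqrt J$, the two populations give the same data. Their estimands then differ by the number of treated clusters with an event, divided by $2J$. This is at least $\rho/4$ with conditional probability at least $1/2$. The two mean squared errors therefore sum to at least $c/\sqrt J$. ∎

### C.5 Proof of Theorem 4.1

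The constraints of the program hold for every array of outcomes in $[0,1]$ that is monotone in $a$. By (A4), this includes $1-Y_{ji}^{\langle a\rangle}$ for each realization of $(\mathbf Z,\omega)$. Hence $\psi$ is feasible and the bounds contain $\tau_t$.

With the fixed classifiers, Theorem 3.1 and simple random sampling show that each entry of $\psi$ is estimated within $O_P(\log^2N/\sqrt J)$. Using the trained classifiers changes each estimate by at most $C\widehat d$.

The feasible values of $\psi$ form a fixed polyhedral cone, and projection onto it does not increase the error. On this cone the minimum and maximum of the program are continuous and piecewise linear with finitely many pieces, hence Lipschitz. Dividing by the estimate of $N_t/N$ completes the proof. ∎

## D Proofs of Lemmas in the Supplementary Material

We use the Mecke formula and its multivariate version (Last and Penrose, 2017, Theorems 4.1 and 4.4). For nonnegative $F$, the former states that
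$$E\sum_{x\in\omega}F(x,\omega-x)=\int EF(x,\omega)\,\mu(dx).$$
A point $x$ is active in $\omega$ exactly when it is active in $\omega-x$. Hence $EV=E\mu\{x:x\text{ active}\}$.

Let $\mathcal G$ be generated by $I(\omega)$ and the active points. Whether $I(\omega)=A$ depends only on the points with senders in $A$. Given $\mathcal G$, the inactive points therefore form a Poisson process with intensity $\mu$ restricted to senders outside $I(\omega)$.

For an additional active event $x$, define its *residual network*. Its nodes are those outside $I(\omega)$, its events are the inactive points, and its initial nodes are the recipients of $x$ outside $I(\omega)$. Given $\mathcal G$, this is a Poisson network. Let $V'$ be its number of active points. In $\omega+x$ we have $V_x=1+V'$. For $x'\succ x$, the value $V_{x'}$ is the same in $\omega+x$ as in the residual network.

### D.1 Proof of Lemma B.1

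Represent each event type by an interval whose length is its intensity, carrying a unit-rate Poisson process. Scan the intervals one at a time. Choose a type made active by the points already found for as long as one remains, and then scan the rest. The number $L_s$ of points found by time $s$ is a unit-rate Poisson process on $[0,|\mu|]$.

Let $\sigma$ be the first time that $v$ points have been found or the active types are exhausted. Then $L_\sigma=V\wedge v$, and $F=1(V\ge v)$ is known at time $\sigma$. By the Mecke formula and optional stopping,
$$E\sum_{x\in\omega}\{F(\omega)-F(\omega-x)\}=E\{F\cdot(|\omega|-|\mu|)\}=E\{F\cdot(L_\sigma-\sigma)\}.$$
The left side is the expectation in the lemma. Since $E(L_\sigma-\sigma)^2=E\sigma=E(V\wedge v)$, the Cauchy–Schwarz inequality finishes the proof. ∎

### D.2 Proof of Lemma B.2

Fix $v\in\{1,2,\dots\}\cup\{\infty\}$ and put $\nu=E(V\wedge v)$. We may assume $\nu>0$. For integers $1\le w\le v$, define
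$$A_w=\{x\in\omega\text{ active}:V_x>w,\ V-V_x<v\},\qquad \alpha_w=E|A_w| .$$
Let $P_w$ count the pairs $x\prec x'$ with $x\in A_w$ and $V_x-V_{x'}\le w$.

*Step 1: an upper bound on pairs.* Apply the Mecke formula to $x$. The condition $V-V_x<v$ becomes $V<v$, which is $\mathcal G$-measurable. The condition $V_x>w$ becomes $V'\ge w$. The points $x'$ paired with $x$ are those counted by Lemma B.1 in the residual network, at threshold $w$. That lemma and Cauchy–Schwarz give
$$EP_w\le\int E\Big[1(x\text{ active},V<v)\{P(V'\ge w\mid\mathcal G)\,E(V'\wedge w\mid\mathcal G)\}^{1/2}\Big]\mu(dx)\le\Big(\alpha_w\sum_{i=1}^w\alpha_i\Big)^{1/2}. \tag{5}$$

*Step 2: a lower bound on pairs.* We split $A_w$ into at most $8(V\wedge v)/w$ groups, such that any two points of a group form a pair counted by $P_w$.

Suppose first that $V\le2v$. List the active points in depth-first order of the dominator forest, so that each set $\{x':x\preceq x'\}$ is an interval. Mark every $h$th point, where $h=\lceil w/2\rceil$. Group the points of $A_w$ by the set of marks in their intervals. These sets are nonempty and are nested or disjoint. Their number is thus at most twice the number of marks, which is at most $4V/w\le8(V\wedge v)/w$. Two intervals with the same marks are nested, and their lengths differ by at most $2(h-1)\le w$.

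Suppose next that $V>2v$. Every $x\in A_w$ has $V_x>V/2$, so $A_w$ is a chain. Group its points by $\lfloor(V-V_x)/w\rfloor$. This gives at most $2v/w$ groups.

In both cases the squared group sizes sum to at most $|A_w|+2P_w$. Applying Cauchy–Schwarz over the groups and then to the expectation gives
$$\alpha_w^2\le\frac{8\nu}w(\alpha_w+2EP_w). \tag{6}$$

*Step 3: combining the bounds.* Let $\theta=\sup_{w\le v}\alpha_w\sqrt w/\nu$. This is finite because $\alpha_w\le EV^2/w$. We have $\sum_{i\le w}\alpha_i\le2\theta\nu\sqrt w$, so the right side of (5) is at most $\sqrt2\,\theta\nu$. The right side of (5) is also at least $\alpha_w$. Now (6) gives $\theta^2\le24\sqrt2\,\theta$. Therefore
$$\alpha_w\le34\nu/\sqrt w,\qquad EP_w\le48\nu .$$
Taking $v=\infty$ proves (a).

For (b), suppose $V\le v$, so that $V-V_x<v$ for every active point. A chain has at most one point with $V_x=1$. If it has $r$ points with $w<V_x\le2w$, then $\binom r2\le P_w$, so $r\le1+\sqrt{2P_w}$. Summing over the powers of two $w<v$ gives
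$$H\,1(V\le v)\le(1+\lceil\log_2v\rceil)\,1(V\ge1)+\sum_w\sqrt{2P_w}.$$
Minkowski's inequality and $P(V\ge1)\le\nu$ prove (b). ∎

### D.3 Proof of Lemma B.3

Fix $\lambda\in\{2,4,\dots\}$, put $\epsilon=1/\lambda$, and let $x$ be active. Delete each point of its residual network independently with probability $s$. Let $V_s'\le V'$ and $H_s$ be the number of active points and the largest chain size after the deletion. Given $\mathcal G$, the thinned network is again a Poisson network.

Suppose $x\Rightarrow y$. The retained points needed to reach $y$ form a chain, so there are at most $H_s$ of them. By Russo's formula, $-d\pi_s(x,y)/ds$ equals their expected number given $\omega$, divided by $1-s$. Hence
$$1-\pi_\epsilon(x,y)\le2\int_0^\epsilon E(H_s\mid\omega)\,ds .$$
If $\Lambda(x)>\lambda$, the left side exceeds $1/2$ for some $y$. By Jensen's inequality, for every integer $v\ge1$,
$$1\{\Lambda(x)>\lambda,\ V'\le v\}\le16\epsilon\int_0^\epsilon E\{H_s^2\,1(V_s'\le v)\mid\omega\}\,ds .$$
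Lemma B.2(b) and the bound $1(V'>v)\le(V'\wedge v)/v$ now give
$$P\{\Lambda(x)>\lambda\mid\mathcal G\}\le\{v^{-1}+C\epsilon^2\log^2(2v)\}\,E(V'\wedge v\mid\mathcal G).$$
By the Mecke formula and Lemma B.2(a),
$$\int E\{1(x\text{ active})(V'\wedge v)\}\,\mu(dx)=\sum_{w=1}^vE\,\#\{x\in\omega\text{ active}:V_x>w\}\le68\sqrt v\,EV .$$
Choosing $v=\lceil(\lambda/\log\lambda)^2\rceil$ yields
$$E\mu\{\Lambda>\lambda\}\le C\,EV\,\frac{\log\lambda}\lambda .$$

For active $x$, we have $\Lambda=2+\sum_\lambda\lambda\,1(\Lambda>\lambda)$, where the sum is over $\lambda=2,4,\dots$. The constant contributes $2EV$ to $E\int\Lambda\,d\mu$. The terms with $\lambda\le n^3$ contribute at most $C\,EV\log^2n$. The remaining terms sum to at most $\Lambda^2/n^3$, so they contribute at most $16E(|\omega|+1)^2/n^2\le C$. ∎

### D.4 Proof of Lemma B.4

Fix $y$ and $\lambda$, and put $\epsilon=1/\lambda$. Color each point of $\omega$ red independently with probability $\epsilon$. Let $\mathcal B$ be the set of event types from whose recipients $y$ can be reached using fixed arcs and points that are not red. Let $\omega^\circ$ be $\omega$ without its red points in $\mathcal B$. Given $\omega^\circ$ and its colors, the omitted points form a Poisson process of intensity $\epsilon\mu$ on $\mathcal B$. Put
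$$W=\epsilon\,\mu\{x\in\mathcal B:\text{the sender of }x\text{ is in }I(\omega^\circ)\},\qquad W'=W\,1\{y\notin I(\omega)\}.$$

If $y\notin I(\omega)$, then no omitted point has its sender in $I(\omega^\circ)$. The latter event has conditional probability $e^{-W}$, and it implies $I(\omega)=I(\omega^\circ)$. Thus $P(W'>\theta)\le e^{-\theta}$ for all $\theta\ge0$, and so $Ee^{W'/2}\le2$.

When $y\notin I(\omega)$, every path to $y$ avoids $I(\omega)$ and so uses only inactive points. Therefore
$$E(W'\mid\omega)=\epsilon\int1(x\Rightarrow y)\,\pi_\epsilon(x,y)\,\mu(dx)\ge\frac1{2\lambda}\,\mu\{x:x\Rightarrow y,\ \Lambda(x)\le\lambda\}.$$
By the inequalities of Jensen and Markov, the term of $\Xi$ indexed by $(y,\lambda)$ exceeds $\theta$ with probability at most $2e^{-\theta/4}$. Terms with $\lambda>n$ are less than one. Hence $P(\Xi>\theta)\le2n|\mathcal T|e^{-\theta/4}$ for $\theta\ge1$.

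Take $\theta=28\log(n|\mathcal T|)$, so that this probability is at most $2n^{-6}$. We always have $\Xi\int\Lambda\,d\mu\le4n^2(|\omega|+1)$. By Cauchy–Schwarz, the event $\Xi>\theta$ contributes at most $C$ to the expectation. On its complement, apply Lemma B.3. ∎

### D.5 Proof of Lemma B.5

Put $L=2\log N$. For a collection $\zeta$ of events of cluster $j$ with $|\zeta|\le L$, let $T_j(\zeta)$ consist of $t_j$ and both nodes of every sender in $\zeta$. If $|\zeta|>L$, let $T_j(\zeta)$ be empty. Thus $|T_j(\zeta)|\le2L+1$. For a set $T$ of nodes, write $x\Rightarrow T$ if $x\Rightarrow y$ for some $y\in T$.

*Step 1: reduction to two patterns.* Fix $j\ne k$ and the other clusters' assignments, and let $I_0=I(\xi_{jk})$. Suppose that $|\omega_j|,|\omega_k|\le L$ and that $M_{k\to j}$ holds with values $a,b$.

Among the paths from an initial node to $t_j$ in $\xi_{jk}+\omega_j^a+\omega_k^b$, choose one that uses the fewest events of clusters $j$ and $k$. List those events in order as $x_1,\dots,x_r$. At least one belongs to cluster $k$. Let $x_q$ end the first run of events from $k$. Let $y$ be the sender of $x_{q+1}$, or $t_j$ if $q=r$. Then $y\in T_j(\omega_j)$.

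The sender of $x_1$ is in $I_0$. By minimality, neither $y$ nor any sender of $x_2,\dots,x_q$ is in $I_0$, and $y$ cannot be reached with fewer than $q$ events from $\omega_j^a+\omega_k^b$. Call the route *direct* if $x_1$ belongs to $k$, and *returning* if it belongs to $j$.

Given a full assignment $\mathbf z$ and subsets $A_j\subset\omega_j$ and $A_k\subset\omega_k$, write $\xi=\xi_{jk}+A_j^{z_j}+A_k^{z_k}$. We define two events. In both, the relation $\Rightarrow$ refers to the configuration $\xi$, and added events take the states given by $\mathbf z$.

- $\mathcal S_{jk}(\mathbf z)$: there are $A_j,A_k$, a point $x\in\omega_j-A_j$, and a node $y\in T_j(\omega_j)$, such that $x\Rightarrow y$ and some point of $A_k$ that is inactive in $\xi$ is needed to reach $y$ in $\xi+x$.
- $\mathcal P_{jk}(\mathbf z)$: there are $A_j,A_k$ and points $x\in\omega_j-A_j$ and $x'\in\omega_k-A_k$, such that $x\Rightarrow T_k(\omega_k)$ and $x'\Rightarrow T_j(\omega_j)$.

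A returning route gives $\mathcal S_{jk}$ with $(z_j,z_k)=(a,b)$. To see this, keep $x_2,\dots,x_q$, take $x=x_1$, and note that $x_q$ is needed.

Suppose instead that $M_{k\to j}$ and $M_{j\to k}$ both have direct routes. Each route uses events of only one of the two clusters, so one choice of $(z_j,z_k)$ suits both. Keep both routes except for their first events. No kept event has its sender in $I_0$, so $I(\xi)=I_0$ and $\mathcal P_{jk}$ holds.

It follows that
$$P(M_{k\to j}\cap M_{j\to k}\mid\mathbf Z_{-jk}=\mathbf z_{-jk})\le\sum_{z_j,z_k}q_{jk}(\mathbf z),$$
where
$$q_{jk}=P(\mathcal S_{jk})+P(\mathcal S_{kj})+P(\mathcal P_{jk})+P(|\omega_j|>L)+P(|\omega_k|>L).$$
By the definition of $\Gamma$, it suffices to prove, for every fixed $\mathbf z$, that
$$\sum_{j\ne k}q_{jk}(\mathbf z)\le Ce^{3R}(1+K)\log^4N. \tag{7}$$
The last two terms of $q_{jk}$ contribute at most $2J^2e^{(e-1)R-L}\le2e^{2R}$.

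*Step 2: removing the choice of subsets.* Let $\mu_j$ be the intensity of $\omega_j$, and let $\omega'$ be an independent copy of $\omega$. Summing the multivariate Mecke formula over the size of $A$ gives, for $F\ge0$,
$$E\sum_{A\subset\omega_j}F(A,\omega_j)=e^{|\mu_j|}\,EF(\omega_j,\omega_j+\omega_j'),$$
$$E\sum_{x\in\omega_j}\ \sum_{A\subset\omega_j-x}F(x,A,\omega_j)=e^{|\mu_j|}\int EF(x,\omega_j,\omega_j+\omega_j'+x)\,\mu_j(dx).$$
Bound the indicators of $\mathcal S_{jk}$ and $\mathcal P_{jk}$ by sums over the subsets and added points in their definitions. Then apply these identities in clusters $j$ and $k$. At the cost of a factor $e^{2R}$, the configuration $\xi$ becomes the Poisson network $\omega^{\mathbf z}$, which is the same for all pairs $(j,k)$. For an added event $x$ of cluster $j$, the set $T_j(\omega_j)$ becomes $T(x)=T_j(\omega_j+\omega_j'+x)$, which does not depend on $k$.

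*Step 3: counting.* Suppose $x\Rightarrow y$, and that $h$ inactive points are each needed to reach $y$. Then
$$1/2\le\pi_{1/\Lambda(x)}(x,y)\le\{1-1/\Lambda(x)\}^h,$$
so $h\le\Lambda(x)$. Summing over $k$ and over $y\in T(x)$ gives
$$\sum_{j\ne k}P(\mathcal S_{jk})\le e^{2R}(2L+1)\,E\int\Lambda\,d\mu .$$
For the other pattern, symmetry lets us restrict to $\Lambda(x')\le\Lambda(x)$ at the cost of a factor two:
$$\begin{aligned}
\sum_{j\ne k}P(\mathcal P_{jk})&\le e^{2R}\,E\iint1\{x\Rightarrow T(x'),\ x'\Rightarrow T(x)\}\,\mu(dx')\,\mu(dx)\\
&\le2e^{2R}\,E\int\mu\{x':x'\Rightarrow T(x),\ \Lambda(x')\le\Lambda(x)\}\,\mu(dx)\\
&\le2e^{2R}(2L+1)\,E\Big(\Xi\int\Lambda\,d\mu\Big).
\end{aligned}$$
Here $\Xi$ is defined with $\mathcal T$ equal to the set of all $2N$ participant nodes. The last step is therefore valid even though $T(x)$ is random.

Finally, apply Lemmas B.3 and B.4 with $n=J(1+R)$. Only clusters with a case have active events, so $EV=E\mu\{x:x\text{ active}\}\le RK$. The total is at most $Ce^{2R}(1+RK)(1+R)^3\log^4N$, which proves (7). ∎
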